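# On the Cost of Nonlinear Couplings for Deterministic Gradient-only Methods in Min-max Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for $\rho$-weakly convex–strongly concave min-max problems with block-wise Lipschitz gradients. Let $\kappa_x,\kappa_y,\chi\ge1$ be the primal, dual and cross condition numbers, and let $\Delta$ be the initial gap. In high dimension and for small $\varepsilon$, every deterministic method that sees gradients but no function values needs $\Omega(\chi^{2/3}(\kappa_x\kappa_y)^{1/6}\rho\Delta\varepsilon^{-2})$ calls to find an $\varepsilon$-stationary point. For large $\kappa_x$ and $\chi$, the same factor multiplies $\log(1/\varepsilon)$ on strongly convex–strongly concave problems. This factor can be polynomially larger than the classical bound $\sqrt{\kappa_x}+\sqrt{\kappa_y}+\chi$, which is attained for bilinear couplings. Nonlinear couplings are therefore strictly harder for these methods. In the weakly convex setting, we also show that a primal proximal oracle removes the obstruction: the optimal deterministic factor becomes $\sqrt{\kappa_y}+\chi$.

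## 1 Introduction

A basic question in min-max optimization is how much an algorithm can gain when the two variables interact weakly. It arises whenever each player faces an ill-conditioned problem of its own. We consider

$$\min_x\ \varphi(x),\qquad \varphi(x):=\max_y\ \{\Phi(x,y)-h(y)\},\tag{1.1}$$

where the coupling $\Phi$ is $\rho$-weakly convex in $x$ and concave in $y$, and $h$ is $\mu$-strongly convex. The gradient of $\Phi$ has block-wise Lipschitz constants $L_{xx},L_{xy},L_{yy}$, which define

$$\kappa_x=\frac{L_{xx}}{\rho},\qquad \kappa_y=\frac{L_{yy}}{\mu},\qquad \chi=\frac{L_{xy}}{\sqrt{\rho\mu}}.$$

Tapia-Riera, Castera and Papadakis [1] analyze two algorithms in this setting. Their primal updates are

$$\textbf{GD-RGA: }\ x_{k+1}=x_k-\eta_x\nabla_x\Phi(x_k,y_k),\qquad \textbf{PD-RGA: }\ x_{k+1}=\operatorname{prox}_{\eta_x\Phi(\cdot,y_k)}(x_k),$$

and both continue with $y_{k+1}=\operatorname{prox}_{\eta_yh}(y_k+\eta_y\nabla_y\Phi(x_{k+1},y_k))$. The goal is an *$\varepsilon$-stationary point*, meaning $\|\nabla\varphi(x)\|\le\varepsilon$.

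Let $\Delta$ bound the initial gap, and let the condition numbers be at least one. Apart from the initial dual error, the proofs in [1] give $\mathcal O((\kappa_x+\kappa_y\chi^2)\rho\Delta/\varepsilon^2)$ iterations for GD-RGA and $\mathcal O(\kappa_y\chi^2\rho\Delta/\varepsilon^2)$ for PD-RGA. We ask how far any algorithm with the same oracles can improve these counts.

**Definition 1 (Methods).** A *gradient method* is a deterministic algorithm that knows $h$ and all the constants, and learns about $\Phi$ only through calls $(x,y)\mapsto\nabla\Phi(x,y)$. Its queries and its output $\hat x$ are arbitrary functions of the earlier answers. A *proximal method* is defined in the same way, except that each call specifies some $\eta\in(0,1/\rho)$ and also returns $\operatorname{prox}_{\eta\Phi(\cdot,y)}(x)$ and $\Phi(x,y)$.

### 1.1 Main contributions

Set

$$S=\sqrt{\kappa_x}+\sqrt{\kappa_y}+\chi,\qquad R=\chi^{2/3}(\kappa_x\kappa_y)^{1/6}.$$

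For condition numbers at least one, small $\varepsilon$ and large dimension, gradient methods need $\Omega((S+R)\rho\Delta/\varepsilon^2)$ calls (Theorem 3.1). If $\Phi$ is instead $\rho$-strongly convex in $x$, and $\kappa_x,\chi$ exceed a universal constant, they need $\Omega((S+R)\log(1/\varepsilon))$ calls (Theorem 3.2).

The new term is $R$. For $\kappa_x=\kappa_y=\kappa$ and $\chi=\sqrt\kappa$, it raises the lower bound from $\kappa^{1/2}$ to $\kappa^{2/3}$. Its proof uses both determinism and the absence of function values, and it does not reach the best known upper bound, $\kappa^{3/4}$.

For proximal methods, we show in the regime of Theorem 3.1 that the optimal count is $\Theta((\sqrt{\kappa_y}+\chi)\rho\Delta/\varepsilon^2)$ (Theorem 4.1).

### 1.2 Related Work

With a single smoothness constant $L$, the lower bound for (1.1) is $\Omega(\sqrt{L/\mu}\,L\Delta/\varepsilon^2)$ [2, 3]. Recent work sharpens this theory [4] and treats finite sums with exact proximal oracles [5]. A single constant cannot detect our effect, which requires $L_{xy}^2\ll L_{xx}L_{yy}$.

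**Closely-related work on gradient methods.** For strongly convex–strongly concave problems, Zhang, Hong and Zhang [6] proved the block-wise lower bound $\Omega(S\log(1/\varepsilon))$ using quadratic functions; see also [7]. Gradient methods attain it for couplings $f(x)+\langle Ax,y\rangle-g(y)$ [8, 9, 10].

For general couplings, the best upper bound we know is that of Wang and Li [11]. After rescaling the variables, its factor is $S+\chi^{1/2}(\kappa_x\kappa_y)^{1/4}$, up to logarithms. These results leave open whether $S$ is attainable in general. Theorem 3.2 gives a negative answer for gradient methods.

Our framework borrows resisting oracles from [12], rotations and the outer nonconvex chain from [13], and the insertion of delaying subchains from [2, 3]. The term $\sqrt{\kappa_x}$ already occurs in weakly convex minimization; see [13]. Deterministic methods without function values have been defeated by interpolation in other settings [14, 15]. The new ingredient is Lemma 3.3, which fits a non-gradient field at many points while keeping the mixed derivative bounded. It is a many-point relative of Peano's example of unequal mixed partial derivatives.

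**Related work for proximal methods.** Our upper bound follows the known combination of proximal point iterations and dual acceleration [16, 3]. We include a block-wise proof to show that the corresponding lower bound is sharp.

**Organization.** Section 2 reduces lower bounds to the construction of long *links*. Section 3 builds a nonlinear link and treats gradient methods. Section 4 treats proximal methods.

## 2 Preliminary

**Notation.** Norms are Euclidean, and $e_j$ is the $j$-th basis vector. The letter $C$ denotes a sufficiently large universal constant. For $X\in\mathbb R^{n+1}$, let $\mathcal E(X)=\sum_{j=1}^n(X_j-X_{j-1})^2$, so that

$$(X_n-X_0)^2/n\le\mathcal E(X)\le4\|X\|^2.$$

### 2.1 Tools for min-max optimization

**Assumption 1.**

1. $\Phi$ is $C^1$. The map $\nabla_x\Phi$ is $L_{xx}$-Lipschitz in $x$, the map $\nabla_y\Phi$ is $L_{yy}$-Lipschitz in $y$, and each is $L_{xy}$-Lipschitz in the other variable.
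2. $\Phi(\cdot,y)+\frac\rho2\|\cdot\|^2$ is convex, $\Phi(x,\cdot)$ is concave, and $h$ is proper, lower semicontinuous and $\mu$-strongly convex.

**Assumption 2.** Both $\varphi(0)-\inf\varphi$ and $\varphi(0)-\Phi(0,0)+h(0)$ are at most $\Delta$.

In [1], the strong concavity may also be carried by $\Phi$. Moving $\frac\mu2\|y\|^2$ between $\Phi$ and $h$ converts one case into the other and at most doubles $\kappa_y\ge1$.

A $C^1$ function is $L$-Lipschitz exactly when its gradient is bounded by $L$. Hence each of the two cross conditions is equivalent to

$$|\Phi(x,y)-\Phi(x',y)-\Phi(x,y')+\Phi(x',y')|\le L_{xy}\|x-x'\|\,\|y-y'\|,\tag{2.1}$$

and one cross constant suffices. We use two further facts.

- The maximizer $y^*(x)$ in (1.1) is unique, and $\nabla\varphi(x)=\nabla_x\Phi(x,y^*(x))$ is Lipschitz with constant $L_\varphi=L_{xx}+L_{xy}^2/\mu$ [1, Sect. 2.2].
- A $C^1$ function $f$ is convex with $L$-Lipschitz gradient if and only if $0\le\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\le L\|x-x'\|^2$ for all $x,x'$ [17, Sect. 2.1].

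### 2.2 Ingredients for the lower bounds

Fix smooth, nonnegative, nondecreasing functions $\sigma,\tau$ on $\mathbb R$ with compactly supported derivatives. We require $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $\tau'=4$ on $[-2,2]$. Set

$$H_1(v,u)=\sigma(v)\tau(u),\qquad H_2(v,u)=vu/2.$$

Both gradients vanish at the origin. Let $B\ge1$ bound $H_1$ and the norms of its gradient and Hessian, and set $\theta=1/(24B)$. These are universal constants.

We work with normalized block constants satisfying

$$L_x\ge8\theta^{-4},\qquad \ell\ge21\theta^{-2},\qquad L_y\ge1.\tag{2.2}$$

**Definition 2 (Link).** A *link of length $n\ge1$* is a convex–concave $C^1$ function $\Psi$ on $\mathbb R^{n+1}\times\mathbb R^{n+1}$, with block constants $(L_x,\ell,L_y)$ and $\Psi(0,0)=0$, whose value function $V(x)=\max_y\{\Psi(x,y)-\frac12\|y\|^2\}$ satisfies:

- **(L1)** $V(x)\ge(x_n-x_0)^2/\theta^2$ for all $x$.
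- **(L2)** There is a vector $e$ with $\|e-e_0-e_n\|\le\theta$ and $V(te)\le\theta^2t^2$ for all $t\in\mathbb R$.

A link makes its two ends move almost together.

**Lemma 2.1.** *Let $f=x+\nabla V(x)$. Then $x_0$ and $x_n$ are both within $2\theta\|f\|$ of $(f_0+f_n)/2$.*

*Proof.* Put $g=\nabla V(x)$. Convexity and (L2) give

$$V(x)+t\langle g,e\rangle\le\theta^2t^2+\langle g,x\rangle\qquad(t\in\mathbb R).$$

Taking $t=0$ yields $0\le V(x)\le\langle g,x\rangle\le\|f\|^2/4$. Thus $\|g\|\le\|f\|$ and, by (L1), $|x_n-x_0|\le\theta\|f\|/2$. Optimizing over $t$ yields $|\langle g,e\rangle|\le\theta\|f\|$, so $|g_0+g_n|\le2\theta\|f\|$. The claim follows from $x_0+x_n=f_0+f_n-g_0-g_n$. ∎

**Lemma 2.2 (Quadratic links).** *There are links of lengths*

$$n_1=\lfloor\theta^2\sqrt{L_x/8}\rfloor,\qquad n_2=\lfloor\theta^2\ell/\sqrt8\rfloor,\qquad n_3=\lfloor\theta^2\sqrt{L_y/18}\rfloor,$$

*the last one provided $n_3\ge1$. They are quadratic forms that only multiply coordinates with equal or adjacent indices. The last two are affine in $x$, and their derivative in $x_j$ depends only on $y_j$ and $y_{j+1}$.*

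The proof is in Appendix A.

We now join $I$ links $\Psi_1,\dots,\Psi_I$ of the same length $n$. Let $u_i$ and $v_i$ be the first and last coordinates of the $i$-th primal block $x^{(i)}$, and put $v_0=1$. For $H\in\{H_1,H_2\}$, define the *chain*

$$F(x,y)=\frac12\|x\|^2-\sum_{i=1}^IH(v_{i-1},u_i)+\sum_{i=1}^I\Psi_i(x^{(i)},y^{(i)}),$$

and let $P(x)=\max_y\{F(x,y)-\frac12\|y\|^2\}$.

The pairs $(v_{i-1},u_i)$ are disjoint. For $H=H_1$, the chain is therefore $B$-weakly convex in $x$, with block constants $(L_x+2B,\ell,L_y)$. For $H=H_2$, it is $\frac12$-strongly convex in $x$, with block constants $(L_x+\frac32,\ell,L_y)$. In both cases $P(0)=F(0,0)$.

**Proposition 2.3.**

1. *If $H=H_1$, then $P(0)-\inf P\le BI$, and $\|\nabla P(x)\|>1/4$ whenever $v_I=0$.*
2. *If $H=H_2$, the saddle point of $F-\frac12\|y\|^2$ satisfies $\frac12\|x^*\|^2+\|y^*\|^2\le\frac12$ and $|v_I^*|\ge11^{-I}$.*

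*Proof.* (1) We have $P(0)\le0$ and $P\ge-BI$. Suppose that $v_I=0$ and that $r=\nabla P(x)$ has norm at most $1/4$. Let $i$ be the first index with $v_i<1$. For this link, the vector of Lemma 2.1 is

$$f=r^{(i)}+\partial_uH(v_{i-1},u_i)\,e_0+\partial_vH(v_i,u_{i+1})\,e_n,$$

where the last term is absent if $i=I$. Since $\|f\|\le3B$, both $u_i$ and $v_i$ are within $1/4$ of

$$\frac{f_0+f_n}2\ge\frac12\partial_uH(v_{i-1},u_i)-\frac14\ge-\frac14.$$

Hence $-\frac12\le u_i\le v_i+\frac12<\frac32$. As $v_{i-1}\ge1$, this gives $\partial_uH(v_{i-1},u_i)=4$. Then $v_i\ge\frac32$, a contradiction.

(2) For each link, $V\ge0$ and $V(0)=\Psi(0,0)=0$, which forces $\nabla\Psi(0,0)=0$. The operator $(\nabla_xF,\,y-\nabla_yF)$ thus equals $(-\frac12e_0,0)$ at the origin. Strong monotonicity gives $\frac12\|x^*\|^2+\|y^*\|^2\le\frac12\|x^*\|$, and the first claim follows.

At $x^*$ we have $f=\frac12(v_{i-1}e_0+u_{i+1}e_n)$, with $u_{I+1}:=0$. By Lemma 2.1, $u_i$ and $v_i$ are within $\frac18(|v_{i-1}|+|u_{i+1}|)$ of $\frac14(v_{i-1}+u_{i+1})$. Setting $\delta_i=\max(|v_i|,|u_{i+1}|)$, we obtain

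$$|v_{i-1}|\le8|v_i|+3|u_{i+1}|\le11\delta_i,\qquad |u_i|\le\tfrac38(|v_{i-1}|+|u_{i+1}|)\le11\delta_i.$$

Therefore $1\le\delta_0\le11^I\delta_I=11^I|v_I^*|$. ∎

It remains to hide the last coordinate. Number the coordinates of $x$, and those of $y$, by *levels* $0,\dots,K$, where $K=I(n+1)-1\ge In$. Let $Z_k$ be the space of pairs $(x,y)$ that vanish at all levels $\ge k$.

**Definition 3 (Resistant family).** A family of chains is *resistant* if there is a rule with the following property. It receives points $z^k\in Z_k$ for $k=0,\dots,K-1$, one at a time, and answers each with some $g^k\in Z_{k+1}$. At the end, some chain $F$ in the family satisfies $\nabla F(z^k)=g^k$ for all $k$.

A single chain made of the links of Lemma 2.2 is resistant, because $\nabla F(Z_k)\subset Z_{k+1}$.

**Proposition 2.4.** *Consider a resistant family and a gradient method on $\mathbb R^d\times\mathbb R^d$, with $d\ge2K+2$, that makes at most $K$ calls. There are a chain $F$ in the family and matrices $U,W\in\mathbb R^{d\times(K+1)}$ with orthonormal columns such that, on*

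$$\tilde F(x,y)=F(U^Tx,W^Ty)+\tfrac12\|x-UU^Tx\|^2,$$

*the last coordinate of $U^T\hat x$ is zero.*

*Proof.* Pad the method to exactly $K$ calls, and treat $(\hat x,0)$ as query number $K$. On receiving query $(x^k,y^k)$, choose column $k$ of $U$ orthogonal to the earlier columns and to $x^0,\dots,x^k$. Choose column $k$ of $W$ in the same way.

Then $z^k=(U^Tx^k,W^Ty^k)$ is already determined and lies in $Z_k$. For $k<K$, pass it to the rule and answer

$$\big(Ug^k_x+x^k-UU^Tx^k,\ Wg^k_y\big).$$

This involves only columns $0,\dots,k$. At the end, every answer is the gradient of $\tilde F$ at the corresponding query. By determinism, the method repeats this run on $\tilde F$, and $z^K\in Z_K$. ∎

## 3 Complexity analysis for gradient methods

The following two theorems are our main results. In both, $h=\frac\mu2\|\cdot\|^2$, and a dimension of the order of the stated number of calls is large enough.

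**Theorem 3.1.** *Fix constants with $\kappa_x,\kappa_y,\chi\ge1$ and $\rho\Delta\ge C\varepsilon^2$, and let $d$ be large enough. For every gradient method on $\mathbb R^d\times\mathbb R^d$ that makes at most*

$$\frac1C\Big(\sqrt{\kappa_x}+\sqrt{\kappa_y}+\chi+\chi^{2/3}(\kappa_x\kappa_y)^{1/6}\Big)\frac{\rho\Delta}{\varepsilon^2}$$

*calls, there is a problem satisfying Assumptions 1 and 2 on which $\|\nabla\varphi(\hat x)\|>\varepsilon$.*

**Theorem 3.2.** *Fix constants with $\kappa_x,\chi\ge C$, $\kappa_y\ge1$ and $0<\varepsilon\le1/12$, and let $d$ be large enough. For every gradient method on $\mathbb R^d\times\mathbb R^d$ that makes at most $C^{-1}(S+R)\log(1/\varepsilon)$ calls, there is a problem satisfying Assumption 1, with $\Phi(\cdot,y)$ $\rho$-strongly convex, whose saddle point satisfies*

$$\rho\|\hat x-x^*\|^2>\varepsilon^2\big(\rho\|x^*\|^2+\mu\|y^*\|^2\big).$$

The idea is to stretch each step of a bilinear link over $m$ levels. A bilinear term spanning $m$ levels would reveal its far end in one call. We add a correction that cancels this information at the points actually queried.

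### 3.1 Control of the mixed derivative

The correction must have gradient $(b,0)$ at prescribed points $(a,b)$, although this field is not a gradient. The next lemma places the entire cost of the mismatch in the diagonal blocks.

**Lemma 3.3.** *Let $\mathcal A,\mathcal B\subset\mathbb R$ be nonempty sets with at most $m$ points each, and let $\gamma>0$. Using oriented integrals, define*

$$\nu(a,b)=\int_0^a\!\!\int_0^b\mathbf 1\big[\gamma\operatorname{dist}(s,\mathcal A)<\operatorname{dist}(t,\mathcal B)\big]\,dt\,ds.$$

*Then $\nu$ is $C^1$, vanishes on both axes, and satisfies:*

1. *$\nabla\nu(a,b)=(b,0)$ on $\mathcal A\times\mathcal B$.*
2. *$\partial_a\nu$ is $2m\gamma$-Lipschitz in $a$, and $\partial_b\nu$ is $(2m/\gamma)$-Lipschitz in $b$.*
3. *$|\nu(a,b)-\nu(a',b)-\nu(a,b')+\nu(a',b')|\le|a-a'|\,|b-b'|$.*

*Proof.* Set

$$p(a,b)=\int_0^b\mathbf 1[\gamma\operatorname{dist}(a,\mathcal A)<\operatorname{dist}(t,\mathcal B)]\,dt,\qquad q(a,b)=\int_0^a\mathbf 1[\gamma\operatorname{dist}(s,\mathcal A)<\operatorname{dist}(b,\mathcal B)]\,ds.$$

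For $0\le r\le r'$, the set $\{t:r\le\operatorname{dist}(t,\mathcal B)\le r'\}$ has length at most $2m(r'-r)$. Since distance functions are 1-Lipschitz, $p$ is $2m\gamma$-Lipschitz in $a$. Likewise, $q$ is $(2m/\gamma)$-Lipschitz in $b$. Each is 1-Lipschitz in its other variable, so both are continuous.

Fubini's theorem gives $\nu(a,b)=\int_0^ap(s,b)\,ds=\int_0^bq(a,t)\,dt$. Hence $\nabla\nu=(p,q)$, which proves (2).

If $a\in\mathcal A$, the integrand of $p$ equals one outside the finite set $\mathcal B$. If $b\in\mathcal B$, the integrand of $q$ vanishes. This proves (1). Finally, the left side of (3) is the area of a subset of a rectangle with sides $|a-a'|$ and $|b-b'|$. ∎

We now build the link. Assume $\sqrt{L_xL_y}\ge3\ell$, and set

$$m=\Big\lfloor\Big(\frac{\sqrt{L_xL_y}}{3\ell}\Big)^{1/3}\Big\rfloor,\qquad T=\Big\lfloor\frac{\theta^2\ell}{21}\Big\rfloor,\qquad n=Tm,\qquad \gamma=\sqrt{L_x/L_y}.$$

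Both $m$ and $T$ are positive. For $0\le j\le n$, let $w_j=m$ if $m$ divides $j$, and $w_j=1$ otherwise. Then $\sum_{0<j<n}w_j\le2n$ and $\sum_jw_j\le3n$. Define

$$Y_j=\frac{y_j}{\sqrt{w_j}}\ \ (0\le j\le n),\qquad X_j=\frac{x_j}{\sqrt{w_j}}\ \ (0<j<n),\qquad X_j=\frac{\theta x_j}{\sqrt{2n}}\ \ (j=0,n).$$

Cell $t\in\{1,\dots,T\}$ runs from index $(t-1)m$ to index $tm$. Its increments are

$$a_t=X_{tm}-X_{(t-1)m},\qquad b_t=Y_{tm}-Y_{(t-1)m}.$$

Let $\nu_t$ be given by Lemma 3.3 for some sets $\mathcal A_t,\mathcal B_t$, and define

$$\Psi(x,y)=\frac{L_x}{16}\mathcal E(X)-\frac{L_y}{16}\mathcal E(Y)+\frac{\ell m}6\sum_{t=1}^T\Gamma_t,\qquad \Gamma_t=a_tY_{(t-1)m}+\nu_t(a_t,b_t).\tag{3.1}$$

**Lemma 3.4.** *For all nonempty sets $\mathcal A_t,\mathcal B_t$ with at most $m$ points, (3.1) is a link of length $n\ge C^{-1}\ell^{2/3}(L_xL_y)^{1/6}$.*

*Proof.* The length bound follows from $\lfloor s\rfloor\ge s/2$ for $s\ge1$, and clearly $\Psi(0,0)=0$. Below, $\delta$ denotes the change of a quantity between two points.

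*Diagonal blocks.* Fix $y$. The first term of (3.1) contributes $\frac{L_x}8\mathcal E(\delta X)$ to $\langle\delta\nabla_x\Psi,\delta x\rangle$. By Lemma 3.3(2) and the Cauchy–Schwarz inequality, the contribution of the cells has absolute value at most

$$\frac{\ell m}6\,2m\gamma\sum_t(\delta a_t)^2\le\frac{\ell m^3\gamma}3\,\mathcal E(\delta X)\le\frac{L_x}9\,\mathcal E(\delta X).$$

Since $\mathcal E(\delta X)\le4\|\delta x\|^2$, the total lies in $[0,L_x\|\delta x\|^2]$. Thus $\Psi(\cdot,y)$ is convex with $L_x$-Lipschitz gradient. The same computation applies to $-\Psi(x,\cdot)$, because $\ell m^3/(3\gamma)\le L_y/9$.

*Cross block.* We have

$$\|\delta a\|\le\frac{2\|\delta x\|}{\sqrt m},\qquad \|\delta b\|\le\frac{2\|\delta y\|}{\sqrt m},\qquad \big\|(\delta Y_{(t-1)m})_t\big\|\le\frac{\|\delta y\|}{\sqrt m}.$$

By Lemma 3.3(3), the mixed difference of $\Psi$ in (2.1) is at most

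$$\frac{\ell m}6\sum_t|\delta a_t|\big(|\delta Y_{(t-1)m}|+|\delta b_t|\big)\le\ell\,\|\delta x\|\,\|\delta y\|.$$

*Property (L1).* Choose $y$ with $Y\equiv s$. Then every $b_t$ and every $\nu_t(a_t,b_t)$ vanishes, the $a_t$ telescope, and $\|y\|^2\le3ns^2$. Hence

$$V(x)\ge\max_s\Big\{\frac{\ell m\theta}{6\sqrt{2n}}\,s\,(x_n-x_0)-\frac{3n}2s^2\Big\}=\frac{\ell^2\theta^2}{432\,T^2}(x_n-x_0)^2\ge\frac{(x_n-x_0)^2}{\theta^2}.$$

*Property (L2).* Let $e$ be the vector with $X\equiv\theta/\sqrt{2n}$. Its end coordinates equal one, and its other coordinates have total squared norm at most $\theta^2$. On multiples of $e$, every $a_t$ and every $\Gamma_t$ vanishes. There $\Psi\le0$, so $V\le0$. ∎

**Lemma 3.5.** *The family of chains built from (3.1), with all choices of the sets $\mathcal A_t,\mathcal B_t$, is resistant.*

*Proof.* The terms other than the cells are fixed in advance, and their gradients map $Z_k$ into $Z_{k+1}$. We answer them exactly. Consider a cell $\Gamma_t$ whose ends have levels $p$ and $p+m$.

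For $k<p+m$, the point $z^k$ vanishes at level $p+m$, so $b_t=-Y_{(t-1)m}$. We answer as though $\nabla\nu_t(a_t,b_t)=(b_t,0)$. The reported gradient of $\Gamma_t$ is then

$$\big(Y_{(t-1)m}+b_t\big)\nabla a_t+a_t\nabla Y_{(t-1)m}=a_t\nabla Y_{(t-1)m}.$$

This vector is supported at level $p$, and it vanishes for $k\le p$. It therefore belongs to $Z_{k+1}$.

After query $p+m-1$, let $\mathcal A_t$ and $\mathcal B_t$ be the sets of values taken so far by $a_t$ and $b_t$. The queries $k\le p$ all give zero, so each set has at most $m$ points. By Lemma 3.3(1), the resulting $\nu_t$ agrees with all earlier answers.

For $k\ge p+m$, we report the true gradient of this cell. It is supported at levels $p$ and $p+m$, so it also belongs to $Z_{k+1}$. ∎

### 3.2 Proof of Theorems 3.1 and 3.2

Under (2.2), take the longest link available from Lemmas 2.2 and 3.4. Its chains form a resistant family, and

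$$n\ge C^{-1}\Big(\sqrt{L_x}+\sqrt{L_y}+\ell+\ell^{2/3}(L_xL_y)^{1/6}\Big).\tag{3.2}$$

Indeed, if $n_3=0$ or $\sqrt{L_xL_y}<3\ell$, the corresponding term is $\mathcal O(\ell)$ and is covered by $n_2$.

For $\alpha,\lambda>0$, define

$$\Phi(x,y)=\lambda^2\tilde F\big(\sqrt\alpha\,x/\lambda,\ \sqrt\mu\,y/\lambda\big),\qquad h=\tfrac\mu2\|\cdot\|^2.$$

A method for $\Phi$ is a method for $\tilde F$, so Proposition 2.4 applies. The value function of $\tilde F$ is $\tilde P(x)=P(U^Tx)+\frac12\|x-UU^Tx\|^2$. It has the same initial gap as $P$, and $\|\nabla\tilde P(x)\|\ge\|\nabla P(U^Tx)\|$.

*Proof of Theorem 3.1.* Take $H=H_1$ and $Q=441\theta^{-4}$, and set

$$\alpha=\frac\rho Q,\qquad \lambda=\frac{4\varepsilon}{\sqrt\alpha},\qquad (L_x,\ell,L_y)=\Big(\frac{Q\kappa_x}2,\ \sqrt Q\,\chi,\ \kappa_y\Big),\qquad I=\Big\lfloor\frac{\rho\Delta}{16BQ\varepsilon^2}\Big\rfloor.$$

Then (2.2) holds, $I\ge1$ and $Q\ge4B$. The weak convexity modulus of $\Phi$ is at most $\alpha B\le\rho$. Its block constants are

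$$\alpha(L_x+2B)\le L_{xx},\qquad \sqrt{\alpha\mu}\,\ell=L_{xy},\qquad \mu L_y=L_{yy}.$$

The first gap in Assumption 2 is at most $\lambda^2BI\le\Delta$, and the second is zero.

If the method makes at most $In$ calls, Propositions 2.4 and 2.3(1) give an instance with $\|\nabla\varphi(\hat x)\|>\lambda\sqrt\alpha/4=\varepsilon$. We conclude with (3.2). ∎

*Proof of Theorem 3.2.* Take $H=H_2$, and set

$$\alpha=2\rho,\qquad \lambda=1,\qquad (L_x,\ell,L_y)=\big(\kappa_x/4,\ \chi/\sqrt2,\ \kappa_y\big),\qquad I=\lfloor\log_{12}(1/\varepsilon)\rfloor.$$

For $C$ large, (2.2) holds, and $\Phi$ is $\rho$-strongly convex in $x$ with the required block constants. If the method makes at most $In$ calls, Propositions 2.4 and 2.3(2) give an instance with

$$\rho\|\hat x-x^*\|^2\ge\tfrac12\,11^{-2I}>\tfrac12\varepsilon^2\ge\varepsilon^2\big(\rho\|x^*\|^2+\mu\|y^*\|^2\big).$$

We again conclude with (3.2). ∎

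### 3.3 On the exponents

When $\kappa_x=\kappa_y=\kappa$, the term $R$ dominates $S$ throughout the range $\kappa^{1/4}\ll\chi\ll\kappa$. Table 1 compares the factors multiplying $\rho\Delta/\varepsilon^2$ in the weakly convex case (WC) and $\log(1/\varepsilon)$ in the strongly convex case (SC).

**Table 1.** Complexity factors. The last column takes $\kappa_x=\kappa_y=\kappa$ and $\chi=\sqrt\kappa$.

| Result | Case | Factor | Example |
|---|---|---|---|
| GD-RGA guarantee [1] | WC | $\kappa_x+\kappa_y\chi^2$ | $\kappa^2$ |
| General couplings, upper bound up to logarithms [11] | SC | $S+\chi^{1/2}(\kappa_x\kappa_y)^{1/4}$ | $\kappa^{3/4}$ |
| **Gradient methods, lower bound (Theorems 3.1, 3.2)** | WC, SC | $S+\chi^{2/3}(\kappa_x\kappa_y)^{1/6}$ | $\kappa^{2/3}$ |
| Previous lower bound [6], attained for bilinear couplings | SC | $S$ | $\kappa^{1/2}$ |
| PD-RGA guarantee [1] | WC | $\kappa_y\chi^2$ | $\kappa^2$ |
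| **Proximal methods, optimal (Theorem 4.1)** | WC | $\sqrt{\kappa_y}+\chi$ | $\kappa^{1/2}$ |

## 4 Complexity analysis for proximal methods

For the oracle of PD-RGA, the complexity can be determined up to a universal constant as $\varepsilon\to0$.

**Theorem 4.1.** *Let $\kappa_x,\kappa_y,\chi\ge1$ and $\rho\Delta\ge C\varepsilon^2$.*

1. *Theorem 3.1 holds for proximal methods, with $S+R$ replaced by $\sqrt{\kappa_y}+\chi$.*
2. *In any dimension, under Assumptions 1 and 2, some proximal method finds an $\varepsilon$-stationary point within*
$$C(\sqrt{\kappa_y}+\chi)\Big(\frac{\rho\Delta}{\varepsilon^2}+\log(\kappa_x+\chi^2)\Big)\ \text{ calls.}$$

### 4.1 Control of the dual gap

For a center $c$, define

$$D_c(y)=\min_x\{\Phi(x,y)+\rho\|x-c\|^2\},\qquad M(c)=\min_x\{\varphi(x)+\rho\|x-c\|^2\}.$$

Both objectives are $\rho$-strongly convex. Denote their minimizers by $x(c,y)$ and $x_c$. The first is returned by a proximal call with $\eta=1/(2\rho)$.

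The minimax theorem gives $M(c)=\max_y\{D_c(y)-h(y)\}$. Set

$$G(c,y)=M(c)-D_c(y)+h(y),\qquad \omega(c,y)=\sqrt{2G(c,y)/\rho}.$$

**Lemma 4.2.** *For $y\in\operatorname{dom}h$, the following hold.*

1. *$\|x(c,y)-x_c\|\le\omega(c,y)$, and $\omega(\cdot,y)$ is 2-Lipschitz.*
2. *With $\mathcal O(\sqrt{\kappa_y}+\chi)$ calls, one can find $y'$ with $\omega(c,y')\le\omega(c,y)/10$. We call this a sweep.*
3. *$\omega(0,0)^2\le10L_\varphi\Delta/\rho^2$.*

*Proof.* (1) Strong convexity gives

$$M(c)\ge\Phi(x_c,y)-h(y)+\rho\|x_c-c\|^2\ge D_c(y)-h(y)+\tfrac\rho2\|x(c,y)-x_c\|^2,$$

which is the first claim. Next, $\nabla_cG=2\rho\,(x(c,y)-x_c)$ has norm at most $2\sqrt{2\rho G}$. Thus $\sqrt{2(G+t)/\rho}$ is 2-Lipschitz in $c$ for every $t>0$, and we let $t\to0$.

(2) The map $x(c,\cdot)$ is $(L_{xy}/\rho)$-Lipschitz. Hence the concave function $D_c$ has gradient $\nabla_y\Phi(x(c,y),y)$, which costs two calls and is Lipschitz with constant $L=\mu(\kappa_y+\chi^2)$.

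After $k$ steps of FISTA started at distance $r$ from the optimum, the gap is at most $2Lr^2/(k+1)^2$ [18, Thm. 4.4]. Here $r^2\le2G(c,y)/\mu$, so $k=\lceil20\sqrt{\kappa_y+\chi^2}\rceil$ steps divide $G$ by 100.

(3) Assumption 2 gives $\|\nabla\varphi(0)\|^2\le2L_\varphi\Delta$ and $\|y^*(0)\|^2\le2\Delta/\mu$. Therefore $\|\nabla_x\Phi(0,0)\|^2\le8L_\varphi\Delta$. By weak convexity,

$$G(0,0)\le\Delta+\frac{\|\nabla_x\Phi(0,0)\|^2}{2\rho}\le\frac{5L_\varphi\Delta}\rho.\qquad ∎$$

### 4.2 Proof of Theorem 4.1

*Lower bound.* Use the longer of the last two links of Lemma 2.2, with the scaling from the proof of Theorem 3.1. The chain is fixed in advance, so its values can be reported.

Let $(x,y)\in Z_k$. The links are affine in the primal variable, with coefficients supported at levels below $k$. The strongly convex problem defining $\operatorname{prox}_{\eta F(\cdot,y)}(x)$ thus separates into single coordinates and adjacent pairs $(v_{i-1},u_i)$.

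Zero is the critical point of every such group that lies at levels $\ge k$, except possibly the coordinate of level 0. The proximal point is therefore supported at levels $\le k$. Moreover,

$$\operatorname{prox}_{\eta\tilde F(\cdot,y)}(x)=U\operatorname{prox}_{\eta F(\cdot,W^Ty)}(U^Tx)+\frac{x-UU^Tx}{1+\eta}.$$

The answer to query $k$ again involves only columns $0,\dots,k$. The proofs of Proposition 2.4 and Theorem 3.1 now apply unchanged.

*Upper bound.* Start from $c_0=0$ and $y=0$. By Lemma 4.2, $\mathcal O(\log(L_\varphi\Delta/\varepsilon^2))$ sweeps give a point $y_0$ with $\omega(c_0,y_0)\le\omega_0:=\varepsilon/\rho$.

At iteration $k$, compute $c_{k+1}=x(c_k,y_k)$ and $s_k=\|c_{k+1}-c_k\|$. Stop if $s_k+\omega_k\le\varepsilon/(4\rho)$. Otherwise, obtain $y_{k+1}$ from $y_k$ by one sweep at the center $c_{k+1}$, and set $\omega_{k+1}=(\omega_k+2s_k)/10$.

By Lemma 4.2, $\omega(c_k,y_k)\le\omega_k$ for all $k$. Using $x_{c_k}$ as a competitor in the definition of $M(c_{k+1})$ gives

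$$M(c_{k+1})\le M(c_k)-\rho\|x_{c_k}-c_k\|^2+\rho\omega_k^2\le M(c_k)-\tfrac\rho2s_k^2+2\rho\omega_k^2.$$

Also, $\omega_{k+1}^2\le(\omega_k^2+s_k^2)/20$. Until we stop, the quantity $M(c_k)+5\rho\omega_k^2$ therefore decreases at each iteration by at least

$$\tfrac\rho8(s_k+\omega_k)^2>\varepsilon^2/(128\rho).$$

Since $M(0)\le\varphi(0)$ and $M\ge\inf\varphi$, we stop at some $k\le128\rho\Delta/\varepsilon^2+640$. With $c=c_k$, we then have $\|\nabla\varphi(x_c)\|=2\rho\|c-x_c\|\le\varepsilon/2$.

A further $\mathcal O(\log(L_\varphi/\rho))$ sweeps give a point $y$ with $\omega(c,y)\le\varepsilon/(2L_\varphi)$. The output $\hat x=x(c,y)$ is $\varepsilon$-stationary. Since $L_\varphi/\rho=\kappa_x+\chi^2$, the total count is as claimed. ∎

## 5 Conclusions and perspectives

For deterministic methods that use only gradients, the three block-wise condition numbers do not contribute separately. Nonlinear couplings force the joint term $\chi^{2/3}(\kappa_x\kappa_y)^{1/6}$, which limits every acceleration of GD-RGA within this class. The proximal oracle of PD-RGA avoids that term. When $\kappa_y,\chi\ge1$, a better algorithm with this oracle reduces the factor $\kappa_y\chi^2$ to $\sqrt{\kappa_y}+\chi$, and no deterministic one goes further.

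Two questions remain. The first is to close the gap between our lower bound and the upper bound of [11]. The second is whether function values or randomization can remove the new term. Our proof does not address them, because $\nu$ and its values are determined only after the relevant queries are known.

## Appendix A. Proof of Lemma 2.2

For the first two links, set $X_j=x_j$ for $0<j<n$, and $X_j=\theta x_j/\sqrt n$ for $j=0,n$. Take

$$\Psi=\frac{L_x}8\,\mathcal E(X)\quad(n=n_1),\qquad\text{or}\qquad\Psi=\frac\ell2\sum_{j=1}^n(X_j-X_{j-1})\,y_j\quad(n=n_2).$$

The block bounds follow from $\mathcal E(X)\le4\|x\|^2$. With $L=L_x$ or $L=\ell^2$ respectively,

$$V(x)=\frac L8\,\mathcal E(X)\ge\frac{L\theta^2}{8n^2}(x_n-x_0)^2\ge\frac{(x_n-x_0)^2}{\theta^2}.$$

The vector $e$ with $X\equiv\theta/\sqrt n$ gives (L2).

For the third link, let $n=n_3$. Set $Y_j=y_j$ for $0<j<n$, and $Y_j=y_j/\sqrt n$ for $j=0,n$. Take

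$$\Psi=\frac3\theta(x_0y_0-x_ny_n)-\frac{L_y}8\,\mathcal E(Y).$$

The block bounds hold because $3/\theta\le\ell$. Choosing $Y\equiv s/\sqrt n$, for which $\|y\|^2\le3s^2$, gives

$$V(x)\ge\max_s\Big\{\frac3\theta\,s\,(x_0-x_n)-\frac32s^2\Big\}=\frac{3(x_n-x_0)^2}{2\theta^2}.$$

Finally, $\mathcal E(Y)\ge(y_0-y_n)^2/n^2$. For $e=e_0+e_n$, this gives

$$V(te)\le\max_r\Big\{\frac3\theta\,tr-\frac{L_y}{8n^2}r^2\Big\}=\frac{18n^2t^2}{\theta^2L_y}\le\theta^2t^2.$$

The structural claims are immediate from the three formulas. ∎
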